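# Lower Bounds for Dynamic b-Matching with Changing Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya, Gupta and Mohan [ESA 2017] maintain a $(2+\varepsilon)$-approximate maximum b-matching under edge updates in $O(1/\varepsilon^4)$ expected amortised time. The node capacities are arbitrary positive integers, but they are fixed. We study what happens if an update may also change one capacity by one unit, while all capacities stay positive. We prove three results.

1. Assume the balanced All-Edges Sparse Triangle hypothesis and the recently announced bound $\omega\le 9/4$ on the matrix multiplication exponent. Then maintaining a b-matching with *any* constant approximation ratio requires update time $n^{2/29-o(1)}$. Without either assumption, update time $n^{o(1)}$ would yield an $O(n^{2.872})$-time randomised algorithm for all-pairs shortest paths with polynomially bounded integer weights.
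2. Assume the OMv conjecture. Then maintaining an almost maximal b-matching, as their algorithm does, requires update time $n^{1-o(1)}/\beta$ when the capacities are at least $\beta=\lceil n^s\rceil$, for any constant $0\le s<1$. This is tight.
3. The *size* of a maximum b-matching can still be maintained within a factor of 7, with high probability, in $O(\log n)$ expected amortised time.

Thus, under the assumptions of the first result, maintaining an approximate b-matching is polynomially harder than maintaining its approximate size. The lower bounds hold for randomised algorithms against an oblivious adversary.

## 1 Introduction

A dynamic algorithm keeps a solution up to date while its input changes, and its cost per change is called its update time. Approximate matching is one of the few graph problems where this cost is known to be constant: Solomon [23] maintains a maximal matching in $O(1)$ amortised time.

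In the b-matching problem, each node $v$ of a simple graph $G=(V,E)$ has a positive integral capacity $b_v$. We seek a largest set of edges that meets every node $v$ at most $b_v$ times. Bhattacharya, Henzinger and Italiano [9] maintained a constant approximation in $O(\log^3 n)$ amortised time. Bhattacharya, Gupta and Mohan [8] improved the ratio to $2+\varepsilon$ and the expected amortised update time to $O(1/\varepsilon^4)$. Their b-matching is *almost maximal*: every unmatched edge has an endpoint that uses at least a $1-\varepsilon$ fraction of its capacity.

The update time in [8] does not depend on the capacities, but the capacities are not allowed to change. We ask whether this restriction can be lifted for the mildest possible changes, namely $b_v\leftarrow b_v\pm1$ with $b_v$ staying positive. There are good reasons to expect so. Such a change moves the optimum by at most one, exactly as an edge update does. Moreover, the algorithm of [8] already tolerates $\varepsilon b_v$ unused units at a node $v$.

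The known lower bounds do not answer this question.

- The bounds of Abboud and Vassilevska Williams [2] concern exact matchings, or matchings without short augmenting paths.
- Henzinger, Paz and Schmid [17] treat exact weighted b-matching under small changes of edge weights.
- Bhattacharya, Kiss and Saranurak [10] show that the value of a general packing LP is hard to approximate, using updates that change the data by large factors.
- Liu [19] proves that $(1+\varepsilon)$-approximate vertex cover is OMv-hard for polynomially small $\varepsilon$. For near-optimal matchings he obtains an equivalence with a new, approximate version of OMv, whose hardness he leaves open.

If capacities could be zero, then testing whether the optimum is zero would be an immediate instance of online vector-matrix-vector multiplication [16]. Positive capacities remove this argument, and we show that they make the value of the optimum easy to approximate.

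**Our results.** We give a conditional negative answer. Suppose that an algorithm maintains a $\rho$-approximate b-matching in update time $\tau$ when all capacities stay at least $\beta$. Under the balanced All-Edges Sparse Triangle hypothesis, and provided that $\omega<7/3$, we prove
$$\rho^2\beta\tau\ \ge\ n^{\kappa-o(1)},\qquad \kappa=\frac{14-6\omega}{14-3\omega}$$
(Theorem 2). The bound $\omega\le 9/4$ from the recent preprint [21] gives $\kappa\ge 2/29$, and $\omega=2$ would give $\kappa=1/4$. So polylogarithmic update time is ruled out even for a small polynomial approximation ratio, and even if every update changes a capacity by a polynomially small fraction.

We also derive a consequence that needs only the published bound $\omega<2.372$ [3]. If $\rho$, $\beta$ and $\tau$ are all $n^{o(1)}$, then all-pairs shortest paths (APSP) with polynomially bounded integer weights can be solved in $O(n^{2.872})$ expected time (Theorem 3). APSP is now known to be truly subcubic [4], but we know of no algorithm that approaches this exponent.

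For almost maximal b-matchings we determine the update time up to $n^{o(1)}$ factors. For constant $\varepsilon\in(0,1)$ and $\beta=\lceil n^s\rceil$ with $0\le s<1$, it is $n/\beta$, where the lower bound assumes the OMv conjecture (Theorems 8 and 9).

Finally, we maintain a 7-approximation of the optimum size, with high probability, in $O(\log n)$ expected amortised time (Theorem 10). In dynamic matching, the best known size estimators have beaten the best known explicit algorithms [7, 11], and in streaming a separation between the two tasks is known [5]. Theorems 2 and 10 give a conditional polynomial separation in update time. We are not aware of an earlier one for an approximate matching problem.

Our lower bounds say nothing about fixed capacities, and we do not claim that the exponent $\kappa$ is optimal.

**Our technique.** Following [2], it is natural to search for triangles through a node $a$ by raising the capacities of its neighbours and looking for matched edges among them. The difficulty is that the other nodes still have positive capacity. They can support a b-matching of linear size, so an approximation algorithm may omit linearly many of the edges we want, including the only one that matters. In view of Theorem 10, we cannot hope to repair this by creating a large gap in the value of the optimum.

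We instead make the triangles plentiful and the omissions detectable. We first merge nodes at random, which creates many false triangles and shrinks the graph. Fast matrix multiplication can now *count* the triangles in small cells of this graph, although it does not list them. The dynamic algorithm *lists* almost all of them, although it does not say which ones are missing. Comparing the list with the counts identifies the few cells with an omission, and we search those cells exhaustively.

Hashing that creates false positives for a listing algorithm goes back to Pătraşcu [22]. Certifying a list of false positives by an algebraic count is an idea from the nondeterministic algorithms of Carmosino et al. [13]. We use such counts to correct the output of an approximation algorithm.

The OMv bound has a short proof, which adapts Liu's use of a small vertex cover [19]. The size estimator combines periodic recomputation [15] with a sublinear-time routine, as in [7, 11]. That routine is related to local simulations of random greedy matching [20, 24, 6] and to the recursive tests of [18]. Our version handles capacities directly, and its expected cost follows from an exact conservation law.

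## 2 Our Lower Bound for Approximate b-Matching

The dynamic graph is simple, has $n$ nodes, and initially has no edges. Every capacity starts at an integer $\beta\ge1$ and never drops below $\beta$. An *update* inserts an edge, deletes an edge, or changes one capacity by $\pm1$. We write $\mathrm{OPT}$ for the size of a maximum b-matching and $M_v$ for the edges of $M$ at $v$. A node $v$ is *full* if $|M_v|=b_v$.

An algorithm stores a b-matching $M$ as an explicit list. It is *$\rho$-approximate* if $\mathbb E|M|\ge \mathrm{OPT}/\rho$ at each step of every fixed update sequence. It has *update time* $\tau$ if every fixed sequence of $T$ updates takes $O((T+\beta n)\tau)$ expected time, including initialisation. The parameters $\rho,\beta,\tau\ge1$ are easily computable functions of $n$. The notation $\tilde O$ hides polylogarithmic factors.

Let $\omega$ be the exponent of matrix multiplication. It is the same over $\mathbb Q$ and $\mathbb C$ [12, Chapter 15]. The integer product of two $\ell\times\ell$ zero-one matrices can be computed in $\ell^{\omega+o(1)}$ time.

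**Hypothesis 1** (balanced All-Edges Sparse Triangle). *For no constant $\delta>0$ does a randomised $O(n^{2-\delta})$-time algorithm solve the following problem with probability at least $2/3$: given an $n$-node graph of maximum degree at most $\sqrt n$, report all edges that lie in a triangle.*

This bounded-degree form appears in [1], and it is implied by the corresponding hypothesis in [1] for detecting a single triangle. It was formerly derived from the 3SUM and APSP hypotheses. Alman and Vassilevska Williams [4] refuted those two, noted that their algorithms do not speed up the balanced case, and named its hardness as a possible replacement. There has been further progress on triangle listing and on unbalanced instances [25, 26]. To our knowledge, Hypothesis 1 remains open.

**Theorem 2.** *Suppose that Hypothesis 1 holds and $\omega<7/3$, and let $\kappa=(14-6\omega)/(14-3\omega)$. For no constant $\delta>0$ is there a $\rho$-approximate algorithm with minimum capacity $\beta$ and update time $\tau$ such that $\rho^2\beta\tau=O(n^{\kappa-\delta})$. This holds even for bipartite graphs.*

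**Theorem 3.** *Suppose that there is an $n^{o(1)}$-approximate algorithm for bipartite graphs with minimum capacity $n^{o(1)}$ and update time $n^{c+o(1)}$, where $c\ge0$ is a constant. Then APSP in $n$-node directed graphs with polynomially bounded integer weights and no negative cycles can be solved in $O(n^{2.872+2c/3})$ expected time.*

Both theorems follow from one lemma. Let $\Gamma$ be a tripartite graph with parts $A,B,C$, where $|A|=Q$ and $|B|=|C|=N$. Suppose that $\Gamma$ has $m$ edges and $t$ triangles. Fix an integer $\ell$ with $1\le\ell\le Q\le N$, and a partition of $C$ into $\lceil N/\ell\rceil$ *blocks* of size at most $\ell$.

A *cell* is a triple $(a,u,P)$, where $au$ is an edge between $A$ and $B$, and $P$ is a block. The cell *contains* the triangles $auv$ with $v\in P$. Given a list $\Lambda$ of triangles, we call a cell *open* if it contains a triangle that is not in $\Lambda$.

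**Lemma 4.** *Suppose that we have a $\rho$-approximate algorithm for bipartite graphs on $2N$ nodes, with minimum capacity $\beta$ and update time $\tau$. Then we can compute a list $\Lambda$ of triangles of $\Gamma$, together with all open cells, in expected time*
$$\tilde O\big(\rho\tau(m+t+\beta N)+\rho\beta QN\big)+QN^{2+o(1)}\ell^{\omega-3}.$$
*The expected number of open cells is at most $3\rho\beta QN$.*

### 2.1 The subroutine LIST: proof of Lemma 4

For $a\in A$, let $F_a$ be the set of edges between $B$ and $C$ that form a triangle with $a$. Thus $\sum_a|F_a|=t$. For $v\in B\cup C$, let $\deg_a(v)$ be the number of edges of $F_a$ at $v$.

**Counting.** For each block $P$, multiply the $A\times P$ adjacency matrix by the $P\times B$ adjacency matrix. This gives the number of triangles in every cell. Summing over the blocks gives $\deg_a(u)$ for all $u\in B$. Exchanging the roles of $B$ and $C$ gives $\deg_a(v)$ for all $v\in C$. Altogether we perform $O(QN^2/\ell^3)$ products of $\ell\times\ell$ matrices, in time $QN^{2+o(1)}\ell^{\omega-3}$.

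**Listing.** We represent $\Lambda$ by sets $\Lambda_a\subseteq F_a$, initially empty, and run the subroutine in Figure 1.

```
01. Repeat for ⌈ρ ln N⌉ rounds
02.    Start a new copy of the algorithm on B ∪ C, with new random bits.
03.    Insert all edges of Γ between B and C.
04.    For each a ∈ A
05.       Delete the edges of Λ_a.
06.       Increment b_v exactly deg_a(v) times, for each v ∈ B ∪ C.
07.       Read M, and set R_a ← M ∩ F_a.
08.       Reverse the updates of steps 05 and 06.
09.    Set Λ_a ← Λ_a ∪ R_a for every a ∈ A.
```
**Figure 1.** LIST.

The updates in a round depend only on $\Gamma$ and on the outputs of earlier copies. Conditioned on those outputs, the current copy receives a fixed sequence. So its guarantees against an oblivious adversary apply.

**Claim 5.** *At the end of LIST, the expected number of triangles outside $\Lambda$ is at most $3\rho\beta QN$.*

*Proof.* Fix a round, condition on the earlier rounds, and consider step 07 for a node $a$. All edges of $F_a\setminus\Lambda_a$ are present, and they form a b-matching because of step 06. Hence $\mathbb E|M|\ge|F_a\setminus\Lambda_a|/\rho$.

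An edge outside $F_a$ has an endpoint that is not adjacent to $a$, and this endpoint has capacity $\beta$. Therefore $|M\setminus F_a|\le2\beta N$, and
$$\mathbb E|R_a|\ge|F_a\setminus\Lambda_a|/\rho-2\beta N.$$
By step 05, the set $R_a$ is disjoint from $\Lambda_a$. Let $t_j$ be the expected number of unlisted triangles after $j$ rounds. Summing over $a$ gives $t_j\le(1-1/\rho)\,t_{j-1}+2\beta QN$. Since $t_0\le QN^2$, after $\lceil\rho\ln N\rceil$ rounds we have $t_j\le QN+2\rho\beta QN$. ∎

A round makes at most $m+6t$ updates. Step 07 reads at most $|F_a|+2\beta N$ edges, and tests each in constant time using the adjacency matrix of $\Gamma$. So LIST runs within the time bound of Lemma 4.

Finally, for each listed triangle we subtract one from the count of its cell. The open cells are exactly those whose counts stay positive. Each triangle belongs to one cell, so Claim 5 bounds their expected number. This proves Lemma 4. ∎

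### 2.2 Handling sparse graphs: proof of Theorem 2

Suppose that an algorithm as in Theorem 2 exists. In this subsection $n$ is the number of nodes of an instance $G$ of the problem in Hypothesis 1, and $d=\sqrt n$. We assume that $n$ is large. Set
$$\nu=\frac{14-3\omega}{8},\qquad \gamma=\kappa\nu=\frac{7-3\omega}{4},\qquad \eta=\frac{\delta}{20},\qquad N=\lceil n^{\nu-\eta}\rceil .$$
We have $7/8<\nu\le1$ and $0<\gamma\le1/4$. From now on $\rho,\beta,\tau$ denote the parameters of the algorithm on $2N$ nodes. They satisfy
$$1\le\rho^2\beta\tau\le n^{\gamma-10\eta}. \tag{1}$$
In particular, $\eta\le 1/40$. Set $Q=\lceil n^{3/4-\eta}/(\rho\beta)\rceil$, so that $Q\le N\le n$. By (1) we have $Q\ge n^{3/4-\gamma+9\eta}$. Using $\gamma\le1/4$, $\nu-\gamma=3\omega/8\ge3/4$ and $\nu\le 1$, we get
$$\frac dQ\le n^{-9\eta},\qquad \frac{nd}{QN}\le n^{-8\eta},\qquad \frac{dQ}{N}\ge\frac{n^{10\eta}}{2}. \tag{2}$$

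**Removing edges that lie in many triangles.** Take three copies $X,Y,Z$ of the node set of $G$, and join nodes in different copies if they are adjacent in $G$. Each node has at most $d$ neighbours in each other part. It suffices to decide which edges between $X$ and $Y$ lie in a triangle.

For each such edge $xy$, test $O(n^{1/4}\log n)$ random neighbours $z\in Z$ of $y$. If one of them closes a triangle, report $xy$ and remove it. This takes $\tilde O(n^{7/4})$ time. With high probability, every edge $xy$ in more than $n^{1/4}$ triangles is removed. We assume that this happens. The remaining graph $G'$ then has at most $n^{7/4}$ triangles, and we will find all of them.

**Merging nodes.** Choose independent uniformly random maps $f:X\to A$, $g:Y\to B$ and $h:Z\to C$, where $|A|=Q$ and $|B|=|C|=N$. Let $\Gamma$ be the image of $G'$, with parallel edges identified. Each edge of $\Gamma$ stores its preimages. We use a fixed partition of $C$ into blocks, with $\ell=Q$.

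**Claim 6.** *The expected number of triangles of $\Gamma$ is at most $n^{7/4}+7(nd)^3/(QN^2)$.*

*Proof.* Every triangle of $\Gamma$ is the image of a triple of edges $(xy,\,y'z,\,z'x')$ of $G'$ with $f(x)=f(x')$, $g(y)=g(y')$ and $h(z)=h(z')$. Classify all triples by which of the equalities $x=x'$, $y=y'$, $z=z'$ hold. If all three hold, the triple is a triangle of $G'$.

Consider one of the other seven classes, in which $j\le2$ equalities hold. It has at most $n^{3-j}d^3$ triples, because each equality reduces the number of choices for one edge from $nd$ to $d$. The other $3-j$ pairs consist of distinct nodes. The probability that they all collide is $1/(QN^2)$ multiplied by $j$ of the numbers $Q,N,N$, so it is at most $n^j/(QN^2)$. The class therefore contributes at most $(nd)^3/(QN^2)$. ∎

**Claim 7.** *With probability $1-o(1)$, both of the following hold.*

*(a) Every edge of $\Gamma$ with an endpoint in $A$ has $O(1)$ preimages.*

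*(b) For every $y\in Y$ and every block $P$, at most $2dQ/N$ neighbours $z\in Z$ of $y$ satisfy $h(z)\in P$.*

*Proof.* (a) Let $L=\lceil1/\eta\rceil$. By König's theorem, a bipartite graph with $L^2$ edges contains a matching or a star with $L$ edges. Fix a pair in $A\times(B\cup C)$. The expected number of $L$-edge matchings of $G'$ that are mapped onto this pair is at most $(nd/(QN))^L$. For stars it is at most $2n(d/Q)^L$. By (2), both are $O(n^{-8})$. A union bound over at most $2n^2$ pairs proves (a).

(b) The number in question is a sum of independent indicators, with mean at most $dQ/N$. By (2) and the Chernoff bound, it exceeds $2dQ/N$ with probability $\exp(-\Omega(n^{10\eta}))$. Take a union bound over $y$ and $P$. ∎

**Recovering the triangles.** Group the neighbours in $Z$ of each $y\in Y$ by block. Apply Lemma 4 to $\Gamma$, and then do the following.

- For each triangle $auv\in\Lambda$, try every preimage of $au$ with every preimage of $av$. Test whether they are two sides of a triangle of $G'$.
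- For each open cell $(a,u,P)$, take every preimage $xy$ of $au$ and every neighbour $z\in Z$ of $y$ with $h(z)\in P$. Test whether $xyz$ is a triangle of $G'$.

The image of a triangle of $G'$ is either in $\Lambda$ or in an open cell. So every triangle of $G'$ is found.

**Running time.** With probability at least $0.9$, the initial sampling succeeds, the conclusions of Claim 7 hold, and $t$ is at most 20 times the bound in Claim 6. Condition on this event. By (1), the terms in Lemma 4 satisfy
$$\rho\tau\cdot\frac{(nd)^3}{QN^2}\le\rho^2\beta\tau\cdot n^{15/4-2\nu+3\eta}=\rho^2\beta\tau\cdot n^{2-\gamma+3\eta}\le n^{2-7\eta},$$
$$\rho\tau\,(m+n^{7/4}+\beta N)=O(n^{2-10\eta}),\qquad \rho\beta QN=O(n^{7/4}),$$
$$N^2Q^{\omega-2}=O\big(n^{2\nu-2\eta+3(\omega-2)/4}\big)=O(n^{2-2\eta}).$$
By Claim 7, the listed triangles cost $\tilde O(t)$ further time. The open cells cost, in expectation,
$$\tilde O(\rho\beta QN\cdot dQ/N)=\tilde O(\rho\beta Q^2d)=\tilde O(n^{2-2\eta}).$$
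The conditional expected time is thus $n^{2-2\eta+o(1)}$. We stop after $n^{2-\eta}$ steps. By Markov's inequality we succeed with probability at least $0.9-o(1)$, which contradicts Hypothesis 1. ∎

### 2.3 Handling weighted graphs: proof of Theorem 3

We may assume $c<1/5$, since otherwise the claimed bound exceeds $n^3$. Let $\phi=1/(4-\omega)$. As $\omega<2.372$ [3], we have $1/2\le\phi<0.615$. Apply Lemma 4 with $Q=N=n$ and $\ell=\lceil n^\phi\rceil$, and search each open cell in $O(\ell)$ time. Note that $3+\phi(\omega-3)=2+\phi$ and $c<\phi$. So we list all $t$ triangles of any tripartite graph with parts of size $n$ in expected time
$$n^{o(1)}\,(n^{2+\phi}+n^ct). \tag{3}$$

The rest is a standard reduction modulo a prime (see [14]), which we include for completeness. By repeated squaring, it suffices to compute min-plus products. After shifting the entries and replacing $\infty$ by a large number, these are products of nonnegative, polynomially bounded integer matrices.

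Let $D'$ be the product obtained after halving all entries and rounding down. Each entry of the true product exceeds the corresponding entry of $2D'$ by 0, 1 or 2. Hence it suffices to solve $O(\log n)$ instances of the following problem. Given matrices $W_1,W_2,W_3$, decide for each pair $(a,u)$ whether some $v$ satisfies
$$W_1[a,v]+W_2[v,u]=W_3[a,u]. \tag{4}$$

Let $k=n^{(1-\phi+c)/3}$. For each pair we try $O(k\log n)$ random values of $v$. With high probability this settles every pair with more than $n/k$ solutions.

Now pick a random prime $p\in[k,2k]$. A nonzero polynomially bounded integer has $O(1)$ prime factors in this range. So a triple that violates (4) satisfies it modulo $p$ with probability $O((\log n)/k)$. Among the unsettled pairs, the expected number of triples that satisfy (4) modulo $p$ is therefore $\tilde O(n^3/k)$.

For residues $i,j$, form the tripartite graph with the edges $av$ where $W_1[a,v]\equiv i$, the edges $vu$ where $W_2[v,u]\equiv j$, and the unsettled pairs $au$ where $W_3[a,u]\equiv i+j$. The triangles of these $p^2$ graphs partition the triples just counted. We list them using (3) and test (4) for each. The expected time is
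$$n^{o(1)}\big(k^2n^{2+\phi}+n^{3+c}/k\big)=n^{(8+\phi+2c)/3+o(1)}.$$
Since $(8+\phi)/3<2.872$, the theorem follows. ∎

## 3 Bounding the Update Time for Almost Maximal b-Matchings

Call a b-matching $M$ *$\varepsilon$-maximal* if every edge outside $M$ has an endpoint $v$ with $|M_v|\ge(1-\varepsilon)b_v$. This is the property guaranteed by Invariants 1 and 2 of [8].

We use the following consequence of the OMv conjecture [16]. We are given a bipartite graph with $N$ nodes on each side, and polynomial time to preprocess it. Then $N$ queries arrive online. Each consists of a set $I$ of left nodes and a set $J$ of right nodes, and asks whether an edge joins $I$ to $J$. No algorithm answers all the queries in $N^{3-\Omega(1)}$ total time with error probability at most $1/3$.

**Theorem 8.** *Assume the OMv conjecture. Fix constants $\varepsilon,s\in[0,1)$ and $\delta>0$, and let $\beta=\lceil n^s\rceil$. No algorithm with update time $O(n^{1-\delta}/\beta)$ maintains a b-matching that is $\varepsilon$-maximal with probability at least $2/3$ at each step. This holds even for a fixed bipartite graph, with polynomial preprocessing time and all capacities in $[\beta,\beta n^\delta]$.*

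*Proof.* Decreasing $\delta$ only strengthens the statement, so assume $\delta\le1-s$. Give the query graph to the algorithm, with $n=2N$, and let $\beta^*=\lceil\beta n^{\delta/2}\rceil$. For a query $(I,J)$, raise the capacities in $I\cup J$ to $\beta^*$, read $M$, and lower them again. If an edge of $M$ joins $I$ to $J$, answer yes.

Otherwise, each matched edge at a node of $I\cup J$ has its other endpoint at a node of capacity $\beta$. Hence $\sum_{v\in I\cup J}|M_v|\le\beta n$, and the set
$$K=\{v\in I\cup J:\ |M_v|\ge(1-\varepsilon)\beta^*\}$$
has $O(n^{1-\delta/2})$ nodes. If $M$ is $\varepsilon$-maximal, then every edge between $I$ and $J$ has an endpoint in $K$. We scan the edges at $K$ in $O(n^{2-\delta/2})$ time, and answer yes if one of them joins $I$ to $J$.

A query makes $O(n\beta^*)$ updates and reads $O(n\beta^*)$ edges. So all queries together take $O(n^{3-\delta/2})$ expected time. The updates do not depend on the algorithm's outputs, and a yes answer is always correct. Running $O(\log n)$ independent copies makes all answers correct with high probability. Cutting off the computation by Markov's inequality contradicts the OMv conjecture. ∎

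**Theorem 9.** *For every $\varepsilon\in(0,1)$ and $\beta\ge1$, an $\varepsilon$-maximal b-matching can be maintained deterministically with update time $O(1+n/(\varepsilon\beta))$.*

*Proof.* To *examine* an unmatched edge means to match it if neither endpoint is full. We examine each inserted edge. If a decrement leaves $|M_v|>b_v$, we unmatch one edge at $v$ and examine it.

Each node $v$ has a counter that grows by one whenever $b_v$ is incremented or $v$ loses a matched edge. When the counter exceeds $\varepsilon\beta$, we reset it and then examine all unmatched edges at $v$, in $O(n)$ time. An update adds at most two to the counters in total, and examinations add nothing. This gives the update time.

Consider an unmatched edge. When it was last examined, some endpoint $v$ was full. The counter of $v$ has not been reset since then, for a reset is followed by another examination. Thus $b_v-|M_v|\le\varepsilon\beta\le\varepsilon b_v$. ∎

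## 4 Our Dynamic Algorithm for the Size of a Maximum b-Matching

In this section the graph need not be bipartite, and the capacities need only be positive. We count drawing a uniform or exponential random variable, and arithmetic on such values, as unit-cost operations.

**Theorem 10.** *There is a randomised algorithm with update time $O(\log n)$ that maintains a number $\mu$ under edge and capacity updates. At each step of any fixed update sequence, $\mu\le\mathrm{OPT}\le7\mu$ holds with high probability.*

**Overview of the analysis.** Section 4.1 gives an experiment that takes constant expected time on an $m$-edge graph and succeeds with probability $\Theta(\mathrm{OPT}/m)$. Section 4.2 sets aside the nodes of high degree, so that $O((1+\mathrm{OPT})\log n)$ experiments give an estimate. That estimate stays valid for $\Omega(1+\mathrm{OPT})$ steps.

### 4.1 The subroutine ALIVE

Fix a graph with $m\ge1$ edges, and ignore its isolated nodes. Let $d_v$ be the degree of $v$, and write $w\sim v$ for adjacency. Replace $b_v$ by $\min(b_v,d_v)$, which does not change the set of b-matchings. The subroutine in Figure 2 takes a node $v$ and a time $t\in[0,1]$. Every call uses new random bits, even if its node has been visited before.

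```
01. For each point s ≤ t of a Poisson process of rate d_v/b_v,
    generated one at a time in increasing order
02.    Pick a uniformly random neighbour w of v.
03.    If ALIVE(w, s) returns true, Then return false.
04. Return true.
```
**Figure 2.** ALIVE$(v,t)$.

Let $p_v(t)$ be the probability that ALIVE$(v,t)$ returns true. Let $c_v(t)$ be the expected number of calls it generates, including itself. Even without early returns, the expected number of calls at depth $k$ is at most $n^k/k!$. So the recursion ends almost surely, and $c_v$ is bounded.

The points at which step 03 would receive the answer true form a Poisson process of intensity $\sum_{w\sim v}p_w(s)/b_v$. A point at time $s$ is reached exactly when no such point precedes it. This has probability $p_v(s)$, independently of the call made at $s$. Hence
$$p_v(t)=\exp\Big(-\frac1{b_v}\int_0^t\sum_{w\sim v}p_w(s)\,ds\Big),\qquad c_v(t)=1+\frac1{b_v}\int_0^tp_v(s)\sum_{w\sim v}c_w(s)\,ds.$$
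These functions are therefore continuously differentiable. Writing $D_v=\sum_{w\sim v}c_w$, we have
$$p_v'=-\frac{p_v}{b_v}\sum_{w\sim v}p_w,\qquad c_v'=\frac{p_vD_v}{b_v}. \tag{5}$$
For an edge $uv$ define $x_{uv}=\int_0^1p_u(s)p_v(s)\,ds\le1$, and let $\xi=\sum_ex_e$. Integrating the first equation of (5) gives
$$\sum_{w\sim v}x_{vw}=b_v\,(1-p_v(1)). \tag{6}$$

**Lemma 11.** *We have $\xi/2\le\mathrm{OPT}\le3\xi$.*

*Proof.* Let $M$ be a maximum b-matching. Every edge with no full endpoint lies in $M$, and it has weight $x_e\le 1$. By (6), the edges at a full node $v$ have total weight at most $|M_v|$. Adding these bounds counts each edge of $M$ at most twice, so $\xi\le2|M|$.

The functions $p_v$ are nonincreasing, so $x_{uv}\ge p_u(1)p_v(1)$. Thus every edge $uv$ satisfies
$$(1-p_u(1))+(1-p_v(1))+x_{uv}\ \ge\ 1+(1-p_u(1))(1-p_v(1))\ \ge\ 1.$$
Summing over $M$ and using (6) gives $|M|\le\sum_vb_v(1-p_v(1))+\xi=3\xi$. ∎

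**Lemma 12.** *We have $\sum_vb_v\,(c_v(1)-1)=2m$.*

*Proof.* Let $\Phi=\sum_vp_vD_v$. By (5),
$$\sum_vp_vD_v'=\sum_vp_v\sum_{w\sim v}\frac{p_wD_w}{b_w}=\sum_wD_w\cdot\frac{p_w}{b_w}\sum_{v\sim w}p_v=-\sum_wD_w\,p_w'.$$
So $\Phi'=0$, and $\Phi$ is always equal to $\Phi(0)=\sum_vd_v=2m$. Again by (5), $\sum_vb_vc_v'=\Phi$. Integrate over $[0,1]$. ∎

An *experiment* picks a uniformly random endpoint $v$ of a uniformly random edge. With probability $b_v/d_v$ it then calls ALIVE$(v,1)$. It *succeeds* if this call is made and returns false.

**Corollary 13.** *An experiment takes $O(1)$ expected time and succeeds with probability $\xi/m$.*

*Proof.* The call is made at $v$ with probability $b_v/(2m)$. The success probability follows from (6). By Lemma 12, the expected number of calls is $(2m+\sum_vb_v)/(2m)\le2$. The running time is linear in the number of calls. ∎

### 4.2 Handling the updates: proof of Theorem 10

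**Data structures.** For each power of two $\theta\le16n^2$ we keep a set $H_\theta$ of nodes. A node enters $H_\theta$ when its degree reaches $2\theta$, and leaves when its degree falls below $\theta$. We keep the sum $W_\theta$ of the original, untruncated capacities of the nodes in $H_\theta$. We also keep the graph $G_\theta=G-H_\theta$, in arrays that support uniform sampling of edges and neighbours.

Moving a node costs $O(\theta)$ time, and each move is preceded by at least $\theta$ edge updates at that node since its previous move. So all these structures take $O(\log n)$ amortised time per update.

Let $m_\theta$, $\mathrm{OPT}_\theta$ and $\xi_\theta$ be the quantities of Section 4.1 for $G_\theta$. If $m_\theta=0$, we set $\xi_\theta=0$.

**Lemma 14.** *For every $\theta$, we have $m_\theta\le12\theta\xi_\theta$ and $\mathrm{OPT}\le W_\theta+3\xi_\theta$. If $\theta>2\,\mathrm{OPT}$, then also $\mathrm{OPT}\ge(W_\theta+\xi_\theta)/2$.*

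*Proof.* Since the capacities are positive, a maximal ordinary matching of $G_\theta$ has at most $\mathrm{OPT}_\theta$ edges. Its endpoints cover all edges of $G_\theta$ and have degree below $2\theta$. By Lemma 11, $m_\theta\le4\theta\,\mathrm{OPT}_\theta\le12\theta\xi_\theta$.

A b-matching has at most $W_\theta$ edges that touch $H_\theta$. So $\mathrm{OPT}\le W_\theta+\mathrm{OPT}_\theta\le W_\theta+3\xi_\theta$.

Now let $\theta>2\,\mathrm{OPT}$. Extend a maximum b-matching of $G_\theta$ to a maximal b-matching $M$ of $G$. Suppose that some $v\in H_\theta$ is not full. Each of its at least $\theta$ neighbours is then matched to $v$ or is full. As capacities are positive, each of them is an endpoint of an edge of $M$. This gives $2|M|\ge\theta$, a contradiction. So every node of $H_\theta$ is full, and $|M|\ge\mathrm{OPT}_\theta+W_\theta/2\ge(\xi_\theta+W_\theta)/2$. ∎

**Computing an estimate.** We process $\theta=1,2,4,\dots$ in turn. At stage $\theta$ we run $\Theta(\theta\log n)$ experiments in $G_\theta$, and let $\hat\xi_\theta$ be $m_\theta$ times the fraction that succeed. If $m_\theta=0$, we set $\hat\xi_\theta=0$. Let $\lambda_\theta=W_\theta+\hat\xi_\theta$.

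We stop at the first $\theta$ with $\theta>7\lambda_\theta$, and set $\lambda=\lambda_\theta$. If there is no such $\theta$, we set $\lambda=0$. We report $\mu=0.48\lambda$ now and for the next $\lfloor\lambda/100\rfloor$ updates. At the update after those we compute a new estimate.

**Correctness.** By Corollary 13 and Lemma 14, an experiment in a nonempty $G_\theta$ succeeds with probability at least $1/(12\theta)$. By the Chernoff bound, with probability at least $1-n^{-10}$ every $\hat\xi_\theta$ is within 1% of $\xi_\theta$. Call the computation *good* in this case.

In a good computation, Lemma 14 gives $\mathrm{OPT}\le3.04\lambda_\theta$ for all $\theta$, and $\lambda_\theta\le2.02\,\mathrm{OPT}$ for $\theta>2\,\mathrm{OPT}$. By the second inequality, we stop no later than the first $\theta>15\,\mathrm{OPT}$. By the first, the stage at which we stop has $\theta>2\,\mathrm{OPT}$. Therefore
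$$\lambda/2.02\le\mathrm{OPT}\le3.04\lambda.$$
An update changes $\mathrm{OPT}$ by at most one. While the estimate is in use we thus have $0.48\lambda\le\mathrm{OPT}\le3.05\lambda$, and so $\mu\le\mathrm{OPT}\le7\mu$.

We always have $\lambda=O(n^2)$. Hence the estimate in use at a given step was computed during the last $O(n^2)$ steps. By a union bound, it comes from a good computation with high probability.

**Update time.** Given that stage $\theta$ is reached, it takes $O(\theta\log n)$ expected time. A stage beyond the first $\theta>15\,\mathrm{OPT}$ is reached with probability at most $n^{-10}$. So one computation takes $O((1+\mathrm{OPT})\log n)$ expected time.

Define the *span* of a computation as $\min\{1+\lfloor\lambda/100\rfloor,\ 1+\mathrm{OPT}\}$. A good computation has span $\Omega(1+\mathrm{OPT})$. Conditioned on the past, the expected cost of a computation is therefore $O(\log n)$ times its expected span. Over $T$ updates, the spans of all computations but the last sum to at most $T$. The last span is at most $T+1$, because $\mathrm{OPT}\le T$. Including initialisation, the expected total time is $O((T+n)\log n)$. ∎
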